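# Rating Protocols That Make Information Sharing the Only Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract**—Agents that estimate or learn over a network depend on information that is costly for their neighbors to send. Rating protocols can make sharing an equilibrium, but sending nothing is always an equilibrium too. We show that one obedient node of arbitrarily small capacity can remove every unwanted equilibrium. Efforts are divisible, costs are linear, benefits are concave, and every agent is reachable from the obedient node through useful links. Either the agents observe one another only through the rating devices, or the devices can cap efforts at the recommended level. For every such network, every discount factor and small enough monitoring errors, we construct a locally operated rating protocol under which the infinitely repeated game has exactly one equilibrium. Its welfare is arbitrarily close to an upper bound valid for all equilibria of all protocols. On bounded-degree networks with uniformly productive links, the number of ratings and the tolerated error rate can be made independent of both the network size and the obedient node's capacity, at an extra welfare cost that does not grow with the size. If agents observe only the devices and are patient enough, all equilibria are near-optimal at any fixed error rate below one half. We also show that the obedient node, a fine scale of efforts, and some restriction on observation or effort are needed.

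## I. Introduction

Distributed estimation and learning rely on agents passing information to their neighbors. The sender pays and the receiver benefits, so a self-interested agent needs a reason to send. Xu, Song and van der Schaar [1] supply one. Each agent carries a tamper-proof social network interface (SNI) that rates its behavior, and neighbors are advised to send more to agents with better ratings. Under perfect monitoring, a sharing profile can be sustained exactly when each agent's cost is at most $\delta$ times its benefit, where $\delta$ is the discount factor. Maximizing welfare under these constraints is a convex program, and [1] measures the price of anarchy by its value.

That value is the welfare of the *best* equilibrium. A footnote in [1] identifies it with the worst, on the ground that a given protocol has only one equilibrium. This is not so. If nobody sends anything, a good rating is worthless, and nobody has a reason to send. Under every protocol and at every discount factor, there is an equilibrium with zero welfare.

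This paper shows how little is needed to close the gap. We add one obedient node, the *seed*, which can send an arbitrarily small amount to one agent. We assume that every agent is reachable from the seed. We also assume either that agents see only what the SNIs publish, in line with the public strategies of [1], or that the SNIs can cap efforts. In the second case agents may observe the whole past. The main result, Theorem 2, is that for small monitoring errors **any sustainable profile can be approximated by the unique equilibrium of a rating protocol, at the same discount factor**. The best-equilibrium welfare of [1] thus becomes a guarantee.

Two features of the problem shape the design. The first is that the seed is tiny and may be far away, so its effort must be amplified. The seed can pay one agent for a small effort. That effort can pay others for larger ones, and so on. We call such a sequence a *ladder*. The agents climb it only in their reasoning: equilibrium play starts at the top.

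The second is that the game lasts forever. Agents can therefore enforce agreements of their own, including agreements to ignore the seed. A small sure reward does not determine an agent's behavior if its neighbors can answer with a large punishment. Our protocol takes this power away. An agent that falls short enters a probation in which it is offered only a refund of its costs and a bonus. The bonus rises steeply on the low rungs of the ladder and very slowly on the high ones. Whatever neighbors might offer or withhold on the high rungs is then worth less than the next rung that is already secure.

Section II discusses earlier work and Section III gives the model. Section IV describes the protocol. Section V proves uniqueness and constructs ladders. Section VI derives the main result, treats fixed error rates and shows which assumptions are needed. Section VII treats large networks, and Section VIII concludes.

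## II. Related Works

Most work on ratings and community enforcement asks whether a cooperative equilibrium exists [1]–[3]. The same is true of recent schemes based on staged side payments [4] and refundable deposits [5]. Heller and Mohlin [6] ask which cooperative strategies survive the presence of committed agents. Zhang and van der Schaar [7] select among the outcomes of a rating system by stochastic stability, for agents with prescribed beliefs.

It is well known that a little commitment can have large effects. It produces cooperation in finitely repeated games [8], where a small final stake can be amplified backward in time [9]. It also bounds the payoff of a patient player facing short-lived opponents [10]. Weinstein and Yildiz [11] select outcomes of infinitely repeated games by perturbing higher-order beliefs about payoffs. Our game has complete information, long-lived agents and an arbitrary discount factor.

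The closest ideas come from unique implementation. Divide-and-conquer contracts secure agents one after another [12], [13]. In Halac, Kremer and Winter [14], the capital of investors already secured backs the promises made to later ones. Abreu and Matsushima [15] cut a decision into slices that small fines can control. The ladder belongs to this family. Those arguments do not have to withstand the retaliation that an infinite horizon makes possible. Koh, Sanguanmoo and Uzui [16] close the gap between the best and worst equilibrium in dynamic binary-action coordination games, by releasing information about a hidden state. They need supermodular payoffs and a state in which the desired action is dominant. Here sending is strictly dominated in the stage game, and there is no such state.

| Work | Environment | Instrument | Conclusion |
|---|---|---|---|
| [1] | Repeated sharing on a network | Ratings | A good equilibrium exists |
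| [7] | Random matching | Ratings, prescribed beliefs | Stochastic stability |
| [12]–[14] | One-shot participation | Monetary contracts | Unique outcome |
| [16] | Dynamic coordination | Information on a hidden state | Unique equilibrium |
| This paper | Repeated sharing on a network | Ratings and a small seed | Unique, near-optimal equilibrium |

Refunding an agent's cost is in the spirit of belief-free strategies [17], and Theorem 3 uses review periods as in [18]. We know of no earlier result that obtains a unique near-optimal equilibrium of such a repeated game from an arbitrarily small intervention.

## III. System Model

### A. Agents and the Seed

There are $n\ge2$ strategic agents, $\mathcal N=\{1,\dots,n\}$, on an undirected graph. The seed, node $0$, is attached to agent $1$. Each agent has at most $\Delta$ neighbors, counting the seed.

In period $t=0,1,\dots$, agent $i$ chooses an effort $a_{ij}\in[0,1]$ toward each neighbor $j\in\mathcal N$. The seed receives nothing. It supplies whatever effort $a_{01}$ is recommended to it, and this recommendation is at most its *capacity* $\kappa\in(0,1]$.

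We write $a_i$ and $\hat a_i$ for the outgoing and incoming efforts of $i$, $\|\cdot\|$ for the $\ell_1$ norm, and $\wedge$ for the coordinatewise minimum. Agent $i$ has benefit $b_i(a)=b_i(\hat a_i)$ and cost $c_i(a)=\|a_i\|$. It maximizes the expectation of $\sum_t\delta^t\,(b_i(a(t))-c_i(a(t)))$, where $\delta\in(0,1)$.

*Assumption:* Each $b_i$ is continuous, non-decreasing and concave on the unit cube, and $b_i(0)=0$.

The network is *reachable* if the agents can be numbered so that each $i$ has positive benefit when its lower-numbered neighbors, including the seed, give full effort and the others give none. If this fails, some nonempty set of agents gains nothing from outside effort. When all its members stay idle, none of them wants to do otherwise.

*Example (cooperative estimation [1]):* Let $b_i=v\|\hat a_i\|/(1+\|\hat a_i\|)$, where $v>0$ is the noise variance. Every connected network is then reachable.

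### B. Protocols and Equilibrium

In a *protocol*, each SNI is a finite-state machine that publishes a rating $\theta_i$ for its agent. The recommended effort of $j$ toward $i$ is $\sigma_{ji}(\theta_i)$. Let $r_i=(\sigma_{ij}(\theta_j))_j$ be the vector recommended to $i$.

After efforts are chosen, the SNI of $i$ runs finitely many tests of the form "$a_i\ge q$", with $q\le r_i$. Each answer is flipped independently with probability $\epsilon\in[0,1/2)$. The SNI then updates its state, possibly at random. The tests and the update use only its own state, its answers and the neighbors' ratings. Errors and lotteries are drawn afresh and cannot be foreseen. This class is wider than that of [1], which uses a single compliance test per period.

We consider two settings.

- **(P) Public signals.** An agent observes its own efforts and what its own and its neighbors' SNIs publish. This includes the ratings and may include test answers. It does not observe incoming efforts or its realized benefit.
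- **(C) Caps.** The SNI enforces $a_i\le r_i$, but cannot make its agent send anything. Agents may observe any additional signals of past play, including all efforts, and may use correlating devices.

An *equilibrium* is a Nash equilibrium in behavior strategies in which each agent's strategy is also optimal at each of its information sets, under some belief about the past. This includes sequential and perfect public equilibria. *Obedience* is the profile in which $a_i=r_i$ at every information set.

**Lemma 1.** *In setting (P):*

1. *In every equilibrium, $a_i\le r_i$ almost surely at every information set.*
2. *If $\epsilon>0$, every Nash equilibrium has the same outcome as some equilibrium. Moreover, a Nash equilibrium exists, also when all efforts are confined to an interval $[0,\bar a]$.*

*Proof.* (1) Let $i$ simulate its strategy privately but send the minimum of the simulated effort and $r_i$. No test is affected, so the others behave as before, and any excess cost is saved.

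(2) Only finitely many thresholds occur in the tests. Rounding each effort down to a threshold or to zero changes no test, and saves cost unless the effort is unchanged. So the game reduces to a discounted game with finitely many actions and signals per period. Such a game has a Nash equilibrium, obtained as a limit of equilibria of its finite truncations [19].

Every pattern of answers has positive probability whatever the efforts are. Hence an unreached information set of $i$ is excluded by $i$'s own strategy alone. As in [20], redefine $i$'s strategy on those sets to be optimal under Bayes' rule. The other agents give them probability zero, so their incentives are unchanged. ∎

### C. Benchmark: The Best Equilibrium

Let $W(a)=\sum_{i\in\mathcal N}(b_i(a)-c_i(a))-a_{01}$. As in [1], we evaluate a strategy profile by its long-run welfare $V=\liminf_T\frac1T\sum_{t<T}\mathbb E\,W(a(t))$. Define

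$$
\mathcal F_\kappa=\{x:\ x_{01}\le\kappa,\ \ c_i(x)\le\delta b_i(x)\ \ \forall i\in\mathcal N\},\qquad V^*_\kappa=\max_{x\in\mathcal F_\kappa}W(x).
$$

The value $V_0^*$ is the optimum computed in [1]. By compactness, $V^*_\kappa$ decreases to $V_0^*$ as $\kappa\to0$.

Throughout, we pair an agent's cost with its benefit in the next period:

$$
Z_t=\delta\, b_i(a(t+1))-c_i(a(t)).
$$

Its utility from period $t$ onward is $b_i(a(t))+\sum_{s\ge0}\delta^sZ_{t+s}$. The first term does not depend on its choice in period $t$.

**Proposition 1.** *Under any protocol and any error rate, every Nash equilibrium has $V\le V^*_\kappa$.*

*Proof.* Agent $i$ could stay idle from period $t$ on. Hence $S_t=\sum_{s\ge 0}\delta^s\,\mathbb EZ_{t+s}\ge0$. The $S_t$ are bounded, and

$$
\sum_{t<T}\mathbb EZ_t=(1-\delta)\sum_{t<T}S_t+\delta(S_0-S_T)\ge-\delta S_T .
$$

Let $\bar a^T$ be the expected profile averaged over the first $T$ periods. Jensen's inequality gives $c_i(\bar a^T)\le\delta b_i(\bar a^T)+O(1/T)$, so every limit point of $\bar a^T$ lies in $\mathcal F_\kappa$. Average welfare over these periods is at most $W(\bar a^T)$, because $W$ is concave. ∎

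## IV. Proposed Rating Protocols

### A. Ladders

Consider profiles $x^0\le x^1\le\dots\le x^M$ with a common seed coordinate, at most $\kappa$, and with $x_i^0=0$ for all $i\in\mathcal N$. Agent $i$ *moves* at step $m$ if $x_i^m\ne x_i^{m-1}$. Put $B_i=b_i(x^M)$.

*Definition:* The sequence is a *$\delta$-ladder with margin $\gamma>0$* if

$$
c_i(x^m)+\gamma B_i\le\delta\, b_i(x^{m-1})\qquad\text{whenever } i \text{ moves at step } m. \tag{1}
$$

Its *height* $K$ is the largest number of moves made by one agent.

Thus each new effort can be paid for by the efforts of the preceding step. In particular, $c_i(x^M)\le B_i$.

### B. The Ladder Protocol

Fix a ladder and an integer $\tau\ge1$, and put $\lambda=(1-\delta)/2$. Let agent $i$ move at steps $m_1<\dots<m_{K_i}$. Dropping the index $i$, define its *duties*, *payments* and *bonuses* by

$$
d^k=x_i^{m_k},\qquad p^k=\hat x_i^{\,m_k-1},\qquad h_k=\gamma B_i(1-\lambda^k)\qquad(1\le k\le K_i).
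$$

Also put $d^0=0$, $p^0=0$, $h_0=0$ and $p^\top=\hat x_i^M$. The protocol has three components.

1. **Ratings and recommendations.** The ratings of $i$ are $0<1<\dots<K_i<\top$. At rating $\theta$, its neighbors are recommended to send it $p^\theta$. Applied to all agents, this rule gives $r_i\le d^{K_i}$.

2. **Grades.** Test $k$ asks whether $a_i\ge r_i\wedge d^k$. If this inequality is false, $i$ *misses grade $k$*. The *reported grade* $g$ is the largest $k\ge0$ such that tests $1,\dots,k$ all report a pass.

3. **Rating update.** If the last $\tau$ reported grades, including the current one, all equal $K_i$, the next rating is $\top$. Otherwise $i$ is *on probation* and earns the wage
$$
w=\|r_i\wedge d^g\|+h_g .
$$
Let $\ell\ge1$ be the smallest index with $w\le\delta b_i(p^\ell)$, which exists by (1). The next rating is $\ell$ with probability $w/(\delta b_i(p^\ell))$, and $0$ otherwise.

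All agents start at $\top$, and grades before period $0$ count as $K_i$. An agent with $K_i=0$ is never asked to send and stays at $\top$.

### C. Operation

In the design phase, the ladder is computed from the graph and the benefit functions. Each SNI stores its own duties and payments. At run time it needs only its tests, its neighbors' ratings and a probation counter. No money is used. The wage is the expected discounted benefit that the next recommendation would bring if the neighbors followed it.

## V. Design for a Unique Equilibrium

### A. A Sufficient Condition

Say that agent $j$ satisfies $H(m)$ if $a_j\ge r_j\wedge x_j^m$ almost surely at each of its information sets. The seed satisfies $H(m)$ for every $m$. Put $\nu=K\epsilon$.

**Lemma 2.** *Fix $i$ and $1\le k\le K_i$, and suppose that no agent ever exceeds its recommendation. Conditional on the entire history through the efforts of period $t$:*

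1. *If $i$ misses grade $k$, its reported grade is below $k$ with probability at least $1-\nu$, and $\mathbb EZ_t\le h_{k-1}+\nu B_i$.*
2. *If a grade below $K_i$ was reported for $i$ in one of the previous $\tau-1$ periods, then $\mathbb EZ_t\le(\gamma+\nu)B_i$.*
3. *If $a_i(t)=r_i\wedge d^k$ and the neighbors of $i$ satisfy $H(m_k-1)$, then $\mathbb EZ_t\ge h_k-\nu B_i$.*

Parts (1) and (2) limit what an agent can get after falling short, however much of its recommendation its neighbors deliver. Part (3) shows what it can secure using only the lower rungs.

**Theorem 1.** *Let a $\delta$-ladder have height at most $K$ and margin $\gamma$. If*

$$
3K\epsilon+\delta^\tau<\gamma\lambda^K, \tag{2}
$$

*then obedience is the unique equilibrium of the ladder protocol, in both settings. In every period each agent is rated $\top$ with probability at least $1-\tau K\epsilon$, and*

$$
\mathbb E\,W(a(t))\ge W(x^M)-\tau K\epsilon\sum_iB_i .
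$$

*Proofs.* See Appendix A. ∎

Agents on probation still obey, so a monitoring error causes no chain reaction. In setting (P) with $\epsilon>0$, Lemma 1 shows that even every *Nash* equilibrium is obedient on its path.

### B. Computing a Ladder

**Proposition 2.** *Let the network be reachable, and let $\delta\in(0,1]$, $x\in\mathcal F_\kappa$ and $\alpha\in(0,1)$. There is a $\delta$-ladder ending at $(1-\alpha)x+\alpha z$, for some profile $z$. If $x\in\mathcal F_0$ satisfies every constraint $c_i(x)\le\delta b_i(x)$ strictly, its height is $O(\log(1/\kappa))$ as $\kappa\to0$, with all else fixed.*

*Proof.* Number the agents as in the definition of reachability. Let $\beta_i>0$ be the benefit of $i$ under full effort from its lower-numbered neighbors alone. Define

$$
\zeta_0=\kappa,\qquad \zeta_i=\zeta_{i-1}\min\Big\{1,\frac{\delta\beta_i}{2\Delta}\Big\},\qquad \mu=\frac\alpha4\min_i\delta\beta_i\zeta_{i-1}.
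$$

Let $z$ put effort $\zeta_i$ on every link out of node $i$. Hold the seed coordinate at $(1-\alpha)x_{01}+\alpha z_{01}$.

*First stage.* At step $i=1,\dots,n$, agent $i$ raises its efforts from $0$ to $\alpha z_i$. Each lower-numbered neighbor already sends it at least $\alpha\zeta_{i-1}$. By concavity its benefit is at least $\alpha\zeta_{i-1}\beta_i$. Its new cost is at most $\alpha\Delta\zeta_i\le\alpha\delta\beta_i\zeta_{i-1}/2$. So $\delta$ times the old benefit exceeds the new cost by at least $2\mu$. We call this difference the *slack*. The same estimate, applied to $z$, gives

$$
\alpha\,(\delta b_i(z)-c_i(z))\ge2\mu . \tag{3}
$$

*Second stage.* For $0\le s\le1-\alpha$, let $y(s)$ be the profile in which each agent $i$ sends $sx_i+\alpha z_i$. Then $y(s)\ge sx+\alpha z$, and concavity gives $b_i(y(s))\ge sb_i(x)+\alpha b_i(z)$.

Choose $\rho\in(0,1]$ with $c_i(x)\le\rho\delta b_i(x)$ for all $i$. Starting from $s=0$, step from $s$ to $s'=\min\{1-\alpha,\ s/\rho+\mu/\Delta\}$. Since $c_i(x)\le\Delta$, inequality (3) yields

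$$
c_i(y(s'))\le s\delta b_i(x)+\mu+\alpha c_i(z)\le\delta b_i(y(s))-\mu .
$$

This stage ends after at most $\lceil\Delta/\mu\rceil$ steps, and (1) holds with $\gamma=\mu/\max_iB_i$.

If the constraints are strict, take $\rho<1$. Then $s$ grows geometrically from $\mu/\Delta$. As $\mu$ is proportional to $\kappa$, the height is $O(\log(1/\kappa))$. ∎

### C. Example Revisited

Take cooperative estimation on a ring of any length, with $v=4$, $\delta=0.9$ and $\kappa=0.01$. Without the seed, the social optimum has effort $1/2$ on every link. Let the agents raise their efforts to $0.01$ one at a time around the ring, and then make four joint steps.

| New effort per link | 0.01 | 0.03 | 0.09 | 0.25 | 0.5 |
|---|---|---|---|---|---|
| Inflow already secured | 0.01 | 0.02 | 0.06 | 0.18 | 0.5 |
| $\delta\times$ benefit of that inflow | 0.0356 | 0.0706 | 0.2038 | 0.5492 | 1.2 |
| New cost | 0.02 | 0.06 | 0.18 | 0.5 | 1 |

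This ladder has height $5$ and margin $0.005$. With $\tau=200$ and no errors, seven ratings make the optimal efforts the only equilibrium outcome. The error tolerance given by (2) is very small, about $5\cdot10^{-11}$ here. Section VI-B handles large error rates for patient agents.

## VI. Performance Analysis

### A. Price of Anarchy

**Theorem 2.** *Let the network be reachable, and fix $\delta\in(0,1)$, $\kappa\in(0,1]$, $x\in\mathcal F_\kappa$ and $\eta>0$. There are a protocol and an $\epsilon_0>0$ with the following property. For every $\epsilon\le\epsilon_0$, in both settings, obedience is the unique equilibrium, and*

$$
\mathbb E\|a(t)-x\|\le\eta\qquad\text{for all }t .
$$

*Consequently, with the supremum taken over protocols that have an equilibrium,*

$$
\lim_{\epsilon\to0}\ \sup_{\text{protocols}}\ \inf_{\text{equilibria}}V=V^*_\kappa .
$$

*Proof.* Apply Proposition 2 with $\alpha$ so small that $\|x^M-x\|\le\eta/2$. Choose $\tau$ with $\delta^\tau<\gamma\lambda^K/2$. Then choose $\epsilon_0$ so that (2) holds and $n\Delta\tau K\epsilon_0\le\eta/2$.

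Theorem 1 gives uniqueness. An agent rated $\top$ receives exactly $\hat x_i^M$, so $\mathbb E\|a(t)-x^M\|\le n\Delta\tau K\epsilon\le\eta/2$. The last claim follows by taking $x$ optimal and using the continuity of $W$ and Proposition 1. ∎

Since $V^*_\kappa\ge V_0^*$, the price of anarchy computed in [1] is attained, up to an arbitrarily small loss, in the worst-equilibrium sense. In setting (P), the seed only has to be thought possible.

**Corollary.** *In setting (P), let the seed be active with probability $\pi>0$ and silent otherwise. The agents never learn which, and keep this prior. Then the first claim of Theorem 2 holds for every $x\in\mathcal F_0$.*

*Proof.* Replace $b_1$ by its expectation over the two cases. The assumptions, reachability and $\mathcal F_0$ are preserved. ∎

### B. Fixed Error Rates

**Theorem 3.** *Consider setting (P) on a reachable network, with any $\epsilon\in(0,1/2)$ and $\kappa\in(0,1]$. Let $x_{01}\le\kappa$ and $c_i(x)\le b_i(x)$ for all $i$, and let $\eta>0$. For every $\delta$ close enough to one, there is a protocol that has an equilibrium and all of whose equilibria satisfy $V\ge W(x)-\eta$.*

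*Proof.* See Appendix B. ∎

By Proposition 1, no equilibrium at any discount factor exceeds the largest such $W(x)$. Theorem 3 bounds the welfare of all equilibria. It does not assert that there is only one.

### C. What Cannot Be Dropped

Without a seed, universal idleness is an equilibrium. A seed does not help much unless the protocol distinguishes many effort levels.

**Proposition 3.** *Consider setting (P) with $\epsilon>0$ and $b_i(\hat a_i)\le L\|\hat a_i\|$ for all $i$. Put $A=1+L\Delta/(1-\delta)$. If the tests of a protocol use at most $Q$ distinct positive thresholds over all links, it has an equilibrium in which no effort exceeds $\kappa A^Q$.*

*Proof.* One of the intervals $(\kappa A^q,\kappa A^{q+1}]$, $0\le q\le Q$, contains no threshold. Call it $(\bar a,A\bar a]$. By Lemma 1, the game with efforts confined to $[0,\bar a]$ has a Nash equilibrium. Against it, an agent's benefit is at most $L\Delta\bar a$ per period.

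Round any deviation down to thresholds. An effort that is still above $\bar a$ exceeds $A\bar a$, and so costs more than all future benefits together. Staying idle from that point on is better. The profile is therefore a Nash equilibrium of the unrestricted game, and Lemma 1 completes the proof. ∎

On a fixed network, a protocol with a fixed number of ratings and the single test $a_i\ge r_i$ thus has an equilibrium of welfare $O(\kappa)$. This covers binary ratings of the kind used in [1]. A fixed positive guarantee needs $Q=\Omega(\log(1/\kappa))$. The ladder protocol uses at most $K$ thresholds per directed link, so Proposition 2 attains this order for strictly feasible targets.

One of the restrictions (P) and (C) is needed as well.

**Proposition 4.** *Take two linked agents with $b_i=\beta\|\hat a_i\|$ and $\delta\beta>1$, so that $V_0^*=2(\beta-1)$. Suppose that they observe each other's efforts and that efforts are not capped. There is a constant $C=C(\beta,\delta)$ such that, for $\kappa\le1/C$, every protocol has an equilibrium with all efforts at most $C\kappa$.*

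*Proof.* Let the agents ignore the ratings and each send $e$. After any deviation, both send nothing for $P$ periods and then resume. A further deviation restarts the count.

Apart from the seed, normal play is worth $U=(\beta-1)e/(1-\delta)$. Since $\delta\beta>1$, we have $\delta U>e$. Choose $P$, independent of $e$, with $\delta(1-\delta^P)U>e$. A one-shot deviation then loses at least $\delta(1-\delta^P)U-e$ in normal play, and at least $\delta^P(1-\delta)U$ during a punishment. Both are positive multiples of $e$.

So any strategy loses at least a fixed multiple of $e$, valued at the time of its first deviation. From that time on it gains at most $\beta\kappa/(1-\delta)$ from the seed. Take $e=C\kappa$ with $C$ large. ∎

## VII. Large Networks

The constants in Theorem 2 depend on the network and on $\kappa$. Under uniform assumptions both dependences disappear. The idea is to spread the amplification over the agents near the seed, so that each handles only a bounded range of scales.

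Call a network *$(\chi,s_0,L)$-productive*, for positive constants $\chi,s_0,L$, if every agent satisfies

$$
b_i(\hat a_i)\le L\|\hat a_i\|\ \text{ always},\qquad \delta b_i(\hat a_i)\ge(1+\chi)\|\hat a_i\|\ \text{ when }\|\hat a_i\|\le s_0 .
$$

Cooperative estimation has this property whenever $\delta v>1$. If $\delta v\le1$, then $\mathcal F_0=\{0\}$ and there is nothing to sustain.

**Theorem 4.** *Fix $\Delta,\delta,\chi,s_0,L$ and $\eta>0$. There are $K$, $\epsilon_0>0$ and $C$, depending only on these, with the following property. For every connected $(\chi,s_0,L)$-productive network of degree at most $\Delta$ and every $\kappa\in(0,1]$, there is a protocol with at most $K+2$ ratings per agent such that, for all $\epsilon\le\epsilon_0$ and in both settings, obedience is the unique equilibrium and*

$$
V\ge V^*_\kappa-\eta n-C\kappa^{-C}.
$$

*Proof.* We first build a ladder for a seed of capacity one, and then scale it down near the seed.

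*Step 1.* Let $x$ attain $V_1^*\ge V_\kappa^*$. Root a spanning tree at the seed and put $\zeta=\min\{1,s_0/\Delta\}$. Let $z$ put effort $\zeta$ on the seed's link and on both directions of every other tree edge. Under $z$, each agent receives between $\zeta$ and $s_0$ in total, and at least as much as it sends. Hence $\delta b_i(z)-c_i(z)\ge\chi\zeta$.

For $\alpha\in(0,1)$, put

$$
u=\alpha\zeta,\qquad J=2+\lceil2\Delta/\chi\rceil,\qquad\mu=\chi u/J .
$$

Then (3) holds. Hold the seed coordinate at $(1-\alpha)x_{01}+u$ and process the agents in breadth-first order. When $i$'s turn begins, it receives at least $u$ from its parent and sends its parent at most $u$. Repeat the following $J$ times: $i$ raises its effort toward each child by $u/J$, and then each child raises its effort toward $i$ by $u/J$.

Suppose that $i$ has $q$ children and currently exchanges $f$ with each. Then $\delta b_i\ge(1+\chi)(u+qf)$, while its new cost is at most $u+qf+\chi u/2$. Its slack is at least $\chi u/2\ge\mu$. A child that raises its effort to $f'$ already receives $f'$ and sends nothing else. Its slack is at least $\chi f'\ge\mu$.

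At the end, each agent $i$ sends $\alpha z_i$. Append the second stage of Proposition 2 with $\rho=1$. The ladder ends at $y=(1-\alpha)x+\alpha z$, has slack at least $\mu$, and has height at most $K=2J+\lceil\Delta/\mu\rceil$.

By concavity, $W(y)\ge W(x)-\alpha n\Delta(L+2)$. Fix $\alpha$ so that this loss is at most $\eta n/2$.

*Step 2.* Put $\psi=\mu/(2L\Delta)$ and $\phi_i=\min\{1,\kappa(1+\psi)^{\operatorname{dist}(0,i)}\}$. On every rung, multiply the outgoing efforts of each node $i$ by $\phi_i$. The seed's effort is now at most $\kappa$.

Neighboring values of $\phi$ differ by a factor of at most $1+\psi$. By concavity, the scaled rung $\tilde x^m$ satisfies

$$
b_i(\tilde x^m)\ge\frac{\phi_i}{1+\psi}\,b_i(x^m)\ge\phi_i\big(b_i(x^m)-\mu/2\big),\qquad c_i(\tilde x^m)=\phi_i\,c_i(x^m).
$$

So the slack of $i$ is at least $\phi_i\mu/2$, while $b_i(\tilde x^M)\le(1+\psi)L\Delta\phi_i$. The scaled ladder has height at most $K$ and margin $\gamma=\psi/(1+\psi)$. Neither depends on $n$ or $\kappa$.

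Choose $\tau$ and $\epsilon_0$ so that (2) holds and $\tau K\epsilon_0L\Delta\le\eta/2$, and apply Theorem 1. It remains to bound the loss from scaling. Scaling raises no cost. It lowers the inflow only of agents within distance $R=\lceil\log(1/\kappa)/\log(1+\psi)\rceil$ of the seed. There are at most $(\Delta+1)^R$ of them, and each loses at most $L\Delta$. The total is at most $C\kappa^{-C}$ for a suitable $C$. ∎

For any fixed seed, however small, the last term is negligible per agent as the network grows.

## VIII. Conclusions

Ratings alone can only permit cooperation. In either of our two settings, and with small monitoring errors, one small obedient node that reaches all agents lets ratings make near-optimal cooperation the only equilibrium, with no need for extra patience.

The design phase requires knowledge of the benefit functions, and the error tolerance in (2) is exponentially small in the height of the ladder. It remains open whether a near-optimal guarantee survives as $\kappa\to0$ when the network, the discount factor and a small positive error rate are all held fixed.

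## Appendix A: Proof of Lemma 2 and Theorem 1

Fix agent $i$ and write $B=B_i$ and $r=r_i$. When nobody exceeds a recommendation, the benefit and the cost of $i$ lie in $[0,B]$.

**Proof of Lemma 2.** With probability at least $1-\nu$, all of $i$'s test answers in period $t$ are correct. Call this event $\mathcal E$. On $\mathcal E$ we have $a_i\ge r\wedge d^g$, so the cost is at least $\|r\wedge d^g\|$.

In case (1), $g<k$ on $\mathcal E$, so $i$ is on probation. In case (2), it is on probation by hypothesis. Its neighbors send at most what is recommended. Hence, given $\mathcal E$, the expectation of $\delta b_i(a(t+1))$ is at most $w$, and that of $Z_t$ is at most $h_g$. Off $\mathcal E$ we have $Z_t\le B$. Since $h_g\le h_{k-1}$ in case (1) and $h_g\le\gamma B$ always, both claims follow.

In case (3), let $c=\|r\wedge d^k\|$ be the cost. On $\mathcal E$ we have $g\ge k$. Passing test $g$ gives $r\wedge d^k\ge r\wedge d^g$, so these two vectors are equal. By (1),

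$$
c+h_k\le w\le c_i(x^{m_k})+\gamma B\le\delta b_i(p^k).
$$

Thus $\ell\le k$. By $H(m_k-1)$, the neighbors deliver $p^\ell$ in full at rating $\ell$, and at least $p^k$ at rating $\top$. Whether or not $i$ is on probation, the expectation of $\delta b_i(a(t+1))$ given $\mathcal E$ is at least $w$. Benefits are nonnegative and $c+h_k\le B$, so

$$
\mathbb EZ_t\ge(1-\nu)(c+h_k)-c\ge h_k-\nu B.\qquad∎
$$

**A comparison.** Suppose that nobody exceeds a recommendation and that the neighbors of $i$ satisfy $H(m_k-1)$. Fix any history up to period $t$, and let $S=(1-\delta)\sum_{s\ge0}\delta^sZ_{t+s}$.

Call it the *safe strategy* to send $r\wedge d^k$ in every period from $t$ on, with $r$ the current recommendation. By Lemma 2(3), it gives

$$
\mathbb ES\ge h_k-\nu B .
$$

Now take any continuation that misses grade $k$ in period $t$. Lemma 2(1) bounds $\mathbb EZ_t$. With probability at least $1-\nu$, Lemma 2(2) applies in periods $t+1,\dots,t+\tau-1$. So $\mathbb EZ_{t+s}\le(\gamma+2\nu)B$ for $1\le s<\tau$. Later terms are at most $B$. Therefore

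$$
\mathbb ES\le(1-\delta)h_{k-1}+\delta\gamma B+2\nu B+\delta^\tau B .
$$

Because $1-\delta=2\lambda$, the bonuses satisfy

$$
h_k-(1-\delta)h_{k-1}-\delta\gamma B=\gamma B\lambda^k . \tag{4}
$$

The safe strategy is thus better by at least

$$
B\,(\gamma\lambda^K-3\nu-\delta^\tau), \tag{5}
$$

which is positive by (2). This holds after every history, whatever else the other agents do.

**Uniqueness.** Take any equilibrium. Nobody exceeds a recommendation, by Lemma 1 in setting (P) and by definition in setting (C). We show by induction on $m$ that all agents satisfy $H(m)$. The case $m=0$ is trivial.

Assume $H(m-1)$ for all agents. An agent that does not move at step $m$ then satisfies $H(m)$. Suppose that $i$ moves, with $m=m_k$, and that it misses grade $k$ with positive probability at some information set. Let it switch to the safe strategy whenever its draw at that set would miss grade $k$. By (5), this is a strict improvement under every belief, a contradiction. So $i$ satisfies $H(m)$.

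Finally, $H(M)$ and $a_i\le r_i\le x_i^M$ give $a_i=r_i$ at every information set.

**Existence.** Let the other agents obey. They satisfy every $H(m)$, and their efforts depend only on ratings. As in Lemma 1, agent $i$ gains nothing by exceeding $r$. This settles the case $K_i=0$.

Otherwise, consider any strategy that stays within $r$. In the first period in which it sends less than $r$, it misses grade $K_i$. By (5), switching at that moment to the safe strategy for $K_i$ is an improvement, and that strategy is obedience. So obedience is optimal after every history.

**Welfare.** An obedient agent is rated below $\top$ only if one of its last $\tau K_i$ test answers was wrong. This has probability at most $\tau K\epsilon$. At rating $\top$ its benefit is $B_i$, and no effort ever exceeds its value in $x^M$. The welfare bound follows. ∎

## Appendix B: Proof of Theorem 3

**Parameters.** Apply Proposition 2 with discount factor $1$, so that the ladder ends at a profile $y$ with $W(y)\ge W(x)-\eta/2$. Let its height be $K$ and its margin $2\gamma<1$. Since $b_i\le B_i$ along the ladder, it is also a $D$-ladder with margin $\gamma$ for every $D\in[1-\gamma,1]$.

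Let $T$ be the largest integer with $\delta^T\ge1-\gamma$, and put $D=\delta^T$. As $\delta\to1$, we have $T\to\infty$, and eventually $D\le1-\gamma/2$. Put $\Gamma=\gamma(\gamma/4)^K$ and fix $\tau$ with $(1-\gamma/2)^\tau\le\Gamma/2$. Neither $\Gamma$ nor $\tau$ depends on $\delta$. For $\xi>0$, let

$$
\nu_0=2K\exp\big(-\xi^2(1-2\epsilon)^2T\big),\qquad\nu=\nu_0+2\Delta\xi .
$$

By taking $\xi$ small and then $\delta$ close to one, we can make $\nu$ as small as we wish. Assume $\nu\le\Gamma/12$.

**Protocol.** Group periods into rounds of length $T$. Within a round, give periods weights proportional to $\delta^t$ and summing to one. Each weight lies between $1/(2T)$ and $2/T$. Ratings are frozen during a round, and the tests are run in every period without being published.

Let $f_k$ be the total weight of the periods in which $a_i\ge r\wedge d^k$ is false. Let $F_k$ be the weight of those in which test $k$ reports a failure. Put $\hat f_k=(F_k-\epsilon)/(1-2\epsilon)$. The round's grade is the largest $g$ with $\hat f_k\le\xi$ for all $1\le k\le g$.

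At the end of the round the grade is published. Ratings are updated as in Section IV, with rounds in place of periods and $D$ in place of $\delta$. An equilibrium exists by Lemma 1.

An agent learns nothing during a round, so it effectively draws a plan for the whole round at the start. Define $Z$ for rounds using $D$ and weighted averages of benefits and costs. By Hoeffding's inequality, under any plan, the event $\mathcal E$ that $|\hat f_k-f_k|\le\xi$ for all $k$ has probability at least $1-\nu_0$.

**Efforts.** Now say that $i$ misses grade $k$ if $f_k>2\xi$. Let $H(m)$ require $a_j\ge r_j\wedge x^m_j$ in each round, outside periods of total weight at most $2\xi$. Lemma 2 holds for rounds with the present $\nu$, for the following reasons.

- On $\mathcal E$, missing grade $k$ forces $g<k$. Also $f_g\le2\xi$ if $g\ge1$, so the cost is at least $\|r\wedge d^g\|-2\xi B$. This gives parts (1) and (2).
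- If $i$ sends $r\wedge d^k$ throughout the round, every $f_{k'}$ is $0$ or $1$. On $\mathcal E$ we again have $g\ge k$ and $r\wedge d^g=r\wedge d^k$. The neighbors deliver the required payment in periods of weight at least $1-2\Delta\xi$, so $i$ collects at least $(1-2\Delta\xi)w$ in expectation. This gives part (3).

Here $\lambda=(1-D)/2\ge\gamma/4$, so (5) is at least $B\Gamma/4$. The comparison and the induction of Appendix A use only Lemmas 1 and 2. They show that all agents satisfy $H(M)$ in every equilibrium.

**Grades.** It remains to show that agents rarely go on probation. Fix an information set of $i$ at the start of a round, with $K_i\ge1$. Its plan affects the future only through the grade $g$. Let $U(g)$ be its optimal expected value, given $g$, of $D$ times next round's benefit plus $\sum_{s\ge1}D^sZ_s$, where $s$ counts rounds from now. Then $0\le U(g)\le B/(1-D)$.

Parts (2) and (3) of Lemma 2, together with the wage rule, give

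$$
U(g)\le\|r\|+h_{K_i-1}+\frac{(D\gamma+\nu+D^\tau)B}{1-D}\quad(g<K_i),\qquad U(K_i)\ge\|r\|+\frac{h_{K_i}-\nu B}{1-D}.
$$

By (4), $U(K_i)-U(g)\ge B\Gamma/(4(1-D))$ for all $g<K_i$.

Let $\pi$ be the equilibrium probability of a grade below $K_i$ in this round. By $H(M)$, the equilibrium plan costs at least $\|r\|-2\xi B$. Obeying throughout the round costs $\|r\|$ and earns grade $K_i$ with probability at least $1-\nu_0$. Optimality therefore requires

$$
\pi\,\frac{B\Gamma}{4(1-D)}\le2\xi B+\frac{\nu_0B}{1-D},\qquad\text{so}\qquad\pi\le\frac{4\nu}{\Gamma}.
$$

In each round, $i$ is thus rated $\top$ with probability at least $1-4\tau\nu/\Gamma$. It then receives $\hat y_i$ in all but a fraction $4\Delta\xi$ of the periods. No effort exceeds its value in $y$, so

$$
V\ge W(y)-\Big(\frac{4\tau\nu}{\Gamma}+4\Delta\xi\Big)\sum_iB_i .
$$

For $\xi$ small and $\delta$ close to one, this is at least $W(x)-\eta$. ∎

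## References

[1] J. Xu, Y. Song and M. van der Schaar, "Information sharing in networks of strategic agents," arXiv:1309.1815, 2013.

[2] M. Kandori, "Social norms and community enforcement," *Rev. Econ. Stud.*, vol. 59, 1992.

[3] D. Clark, D. Fudenberg and A. Wolitzky, "Record-keeping and cooperation in large societies," *Rev. Econ. Stud.*, vol. 88, 2021.

[4] I. Geffner, C. Oesterheld and V. Conitzer, "Maximizing social welfare with side payments," arXiv:2508.07147, 2025.

[5] G. Salizzoni, D. Mergoni Cecchelli, E. Plumb, M. Kamgarpour and G. Ashkenazi-Golan, "Refundable deposits: How to restore cooperation in finitely repeated games," arXiv:2608.27536, 2026.

[6] Y. Heller and E. Mohlin, "Observations on cooperation," *Rev. Econ. Stud.*, vol. 85, 2018.

[7] Y. Zhang and M. van der Schaar, "Strategic learning and robust protocol design for online communities with selfish users," arXiv:1108.5514, 2011.

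[8] D. Kreps, P. Milgrom, J. Roberts and R. Wilson, "Rational cooperation in the finitely repeated prisoners' dilemma," *J. Econ. Theory*, vol. 27, 1982.

[9] C. Chou and J. Geanakoplos, "The power of commitment," Cowles Foundation Discussion Paper 885, 1988.

[10] D. Fudenberg and D. Levine, "Reputation and equilibrium selection in games with a patient player," *Econometrica*, vol. 57, 1989.

[11] J. Weinstein and M. Yildiz, "Robust predictions in infinite-horizon games: An unrefinable folk theorem," *Rev. Econ. Stud.*, vol. 80, 2013.

[12] I. Segal, "Coordination and discrimination in contracting with externalities: Divide and conquer?" *J. Econ. Theory*, vol. 113, 2003.

[13] E. Winter, "Incentives and discrimination," *Amer. Econ. Rev.*, vol. 94, 2004.

[14] M. Halac, I. Kremer and E. Winter, "Raising capital from heterogeneous investors," *Amer. Econ. Rev.*, vol. 110, 2020.

[15] D. Abreu and H. Matsushima, "Virtual implementation in iteratively undominated strategies: Complete information," *Econometrica*, vol. 60, 1992.

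[16] A. Koh, S. Sanguanmoo and K. Uzui, "Informational puts," arXiv:2411.09191, 2024.

[17] J. Ely and J. Välimäki, "A robust folk theorem for the prisoner's dilemma," *J. Econ. Theory*, vol. 102, 2002.

[18] R. Radner, "Repeated principal-agent games with discounting," *Econometrica*, vol. 53, 1985.

[19] D. Fudenberg and D. Levine, "Subgame-perfect equilibria of finite- and infinite-horizon games," *J. Econ. Theory*, vol. 31, 1983.

[20] T. Sekiguchi, "Efficiency in repeated prisoner's dilemma with private monitoring," *J. Econ. Theory*, vol. 76, 1997.
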